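# Weak latent factors with individual covariate-dependent loadings: a sharp threshold and the exact minimax accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weak a latent factor can be and still be recovered when each of $N$ names, observed at $T$ dates, has its own unknown loading function of its own covariates. The covariates are exogenous, independent across names and geometrically mixing, with a known marginal law and bounded two-date densities. Consider one non-pervasive factor and conditionally independent, light-tailed errors with a common variance and an unknown law. Let the loadings have size $\rho$ and periodic Sobolev smoothness $\beta$ in $q$ uniform covariates. We find the limit of the minimax squared correlation between the estimated and actual factors when $T=N^{\tau+o(1)}$, for every $\tau\neq1+q/(2\beta)$. Below this exponent, the limit is $(1-(\rho_*/\rho)^{4+q/\beta})_+$, where $\rho_*$ is an explicit constant times $(NT)^{-\beta/(4\beta+q)}$. A kernel PCA attains it without knowing the smoothness. We also obtain sharp thresholds for weak Gaussian and single-index random loadings when $q$ grows. The same method estimates the number of latent factors above its threshold, in the presence of observable ones. It tolerates arbitrarily dependent, logarithmically bounded errors that are independent of the covariates.

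*Keywords:* weak factors; functional loadings; phase transition; minimax estimation; number of factors

*JEL classification:* C14, C33, C38, C55

## 1. Introduction

Letting factor loadings depend on observed characteristics is now common in econometrics and asset pricing. Most specifications use one loading map for all names (Connor et al., 2012; Fan et al., 2016; Kelly et al., 2019) or one covariate for all names (Su and Wang, 2017; Pelger and Xiong, 2022). Fermanian and Thélot (n.d.), hereafter FT, remove both restrictions. They prove that a localized PCA is consistent when the latent factors are pervasive and their number is known. They leave open the choice of this number and the treatment of many covariates. In their application, they also ask whether latent factors are needed once the observable ones have been included.

These questions lead to a more basic one: which latent factors can be found at all in such a panel, and how accurately? With constant loadings, PCA has a well-known phase transition (Baik et al., 2005; Onatski, 2012), and inference above it is well developed (Bai and Ng, 2023; Choi and Yuan, 2024; Fan et al., 2024). This theory does not cover individual loading maps. A factor whose maps average to zero leaves no trace in the covariances between distant dates. Nor can the maps be estimated first, since each of them may be smaller than its own estimation error.

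In this paper, we answer the question exactly, for exogenous mixing covariates that are independent across names.

1. For non-pervasive factors, and errors that are white and balanced in the sense of Assumption 5, a kernel PCA has a sharp phase transition. Its kernel can be selected from the data at no asymptotic cost (Theorem 1).
2. For one factor, we bound the accuracy of every estimator (Theorem 2). For weak Gaussian random loadings, the two bounds agree in any covariate dimension (Corollary 3).
3. Our main result is the exact minimax accuracy for one factor with Sobolev loadings, for all polynomial panel shapes but one (Theorem 4). When $N$ and $T$ are comparable, the factor is recovered from loadings that are polynomially smaller than the minimax error of any single loading map.
4. With many Gaussian covariates and weak individual single-index loadings, the threshold is the same as without any index structure (Corollary 6).
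5. The number of sufficiently strong factors, pervasive or not, is estimated consistently. The errors may have any dependence structure if they are independent of the covariates (Theorem 7).

Our lower bounds use a least favourable two-point error law, which the model allows. Theorem 2, Corollary 3 and the estimation limit in Theorem 4 also hold for Gaussian errors, in ranges that we state.

The closest results concern finitely many noisy matrices that share a singular vector. For this model, Hong et al. (2023) and Baharav et al. (2025) show that optimally weighted PCA has a threshold given by a sum of squares. Our Hilbert–Schmidt threshold is its counterpart. Here, however, each observation is a single point evaluation of an unknown function, and the number of relevant basis functions may far exceed $T$. Recovering one side of a matrix when the other cannot be recovered has been studied by Montanari and Wu (2024) and Stephan and Zhu (2024). Optimality among all estimators is known for spiked matrices with independent noise (Lelarge and Miolane, 2019). We know of no earlier sharp threshold or exact minimax result for the model of FT.

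Several of our tools are borrowed. Deleting the diagonal of a Gram matrix is classical (see Abbe et al., 2022). The spectral analysis combines the universality theorem of Brailovskaya and van Handel (2024) with the resolvent argument of Benaych-Georges and Nadakuditi (2011). The optimal Sobolev filter is the one Ermakov (1990) found for signal detection. Our main lower bound uses repeated Gaussian integration by parts along self-avoiding paths. It is close in spirit to the dual certificates of Sohn and Wein (2025) for polynomial estimators, but it applies to all estimators.

Section 2 presents the model and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Model specification

For names $i\le N$ and dates $t\le T$, the model of FT is

$$X_{it}=B_i(Z_{it})^\top F_t+C_i(Z_{it})^\top G_t+\varepsilon_{it}.\tag{2.1}$$

The factors $F_t\in\mathbb R^r$ are latent. The factors $G_t\in\mathbb R^p$ and the covariates $Z_{it}\in\mathbb R^q$ are observed. The maps $B_i$ and $C_i$ are unknown.

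Unless a prior is specified, the factors and the maps are deterministic. Every $Z_{it}$ has the same known law $\mu$, so the covariates do not move with the factors. The integers $r$ and $p$ are fixed. Everything else, including $q$ and $\mu$, may depend on $N$.

Set $H_t=(F_t^\top,G_t^\top)^\top$, and stack the factors in matrices $\mathbf F$, $\mathbf G$ and $\mathbf H$ with $T$ rows. We normalize $\mathbf H^\top\mathbf H=TI_{r+p}$. This is a reparametrization whenever $\mathbf H$ has full column rank.

The accuracy $R^2(\widehat{\mathbf F})$ of a $T\times r$ estimator is the smallest squared canonical correlation between the column spaces of $\widehat{\mathbf F}$ and $\mathbf F$. When $r=1$,

$$R^2(\widehat{\mathbf F})=\frac{(\widehat{\mathbf F}^\top\mathbf F)^2}{\|\widehat{\mathbf F}\|^2\|\mathbf F\|^2}.$$

A *kernel* is a map $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$, where $\Phi$ is measurable with values in a separable Hilbert space. We write $\|k\|_{\rm HS}^2=\iint k^2\,d\mu\,d\mu$, and $\|k\|_{\rm op}$ for the norm of $k$ as an integral operator on $L^2(\mu)$. The kernel is *centered* if $\int\Phi\,d\mu=0$. For matrices, $\|\cdot\|$ is the operator norm.

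## 3. Estimation strategy

### 3.1. First stage: the observable factors

As in FT, we work with residuals. Let $\widehat C_i$ be estimators obtained from an independent auxiliary sample, on which we condition. Then

$$\widehat u_{it}:=X_{it}-\widehat C_i(Z_{it})^\top G_t=D_i(Z_{it})^\top H_t+\varepsilon_{it},\qquad D_i:=\big(B_i^\top,(C_i-\widehat C_i)^\top\big)^\top.$$

When $p=0$, this stage is skipped and $D_i=B_i$.

### 3.2. Second stage: the latent factors

Set $\ell=\lceil\ln^2N\rceil$. For a kernel $k$ with $\|k\|_{\rm HS}=1$, define the $T\times T$ matrix

$$\Sigma_{ts}(k):=\frac{\mathbf 1(|t-s|>\ell)}{\sqrt{NT}}\sum_{i=1}^Nk(Z_{it},Z_{is})\,\widehat u_{it}\widehat u_{is}.\tag{3.1}$$

This is a variant of the localized covariance matrices of FT. A general kernel replaces their products of local weights. Their random denominators are dropped, and nearby dates are deleted.

Let $P=I_T-\mathbf G\mathbf G^\top/T$, and let $\lambda_1(k)\ge\lambda_2(k)\ge\cdots$ be the eigenvalues of $P\Sigma(k)P$. The estimator $\widehat{\mathbf F}(k)$ is $\sqrt T$ times the matrix of its first $r$ unit eigenvectors.

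### 3.3. Extension with multiple kernels

Given a finite family $\mathcal K$ of kernels, choose $\widehat k\in\arg\max_{k\in\mathcal K}\lambda_r(k)$. When $r$ is unknown, estimate it by

$$\widehat r(c):=\max_{k\in\mathcal K}\#\{j:\lambda_j(k)>c\}.$$

The level $c$ will be calibrated with

$$\widehat\sigma^4:=\max_t\frac1{NT}\sum_{i,s}\widehat u_{it}^2\widehat u_{is}^2.$$

## 4. Asymptotic results

Throughout, $\kappa>0$ is a small constant, $M$ is a large constant, $N\to\infty$ and $N^\kappa\le T\le N^{1/\kappa}$.

### 4.1. Technical assumptions

**Assumption 1.** $\max_t\|H_t\|\le\ln^MN$ and $\max_i\|D_i\|_\infty\le M$.

**Assumption 2.** The paths $(Z_{it})_t$ are independent across $i$. Their absolute regularity (beta-mixing) coefficients at lag $l$ are at most $N^Me^{-l/M}$.

**Assumption 3.** One of the following holds.

(a) Given all covariates, the errors are independent and centered, and the law of $\varepsilon_{it}$ depends on them through $Z_{it}$ only. Moreover, $\mathbb E[e^{|\varepsilon_{it}|/M}|Z_{it}]\le2$ and $|\mathbb E[\varepsilon_{it}^2|Z_{it}]-\sigma_{it}^2|\le1/\ln N$ for some constants $\sigma_{it}$.

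(b) The errors form an arbitrary deterministic array with $|\varepsilon_{it}|\le\ln^MN$, and all kernels in $\mathcal K$ are centered. In this case, set $\sigma_{it}^2=\varepsilon_{it}^2$.

In both cases, set $v_t=(NT)^{-1}\sum_{i,s}\sigma_{it}^2\sigma_{is}^2$ and assume $\sigma^4:=\max_tv_t\in[1/M,M]$.

By conditioning, case (b) covers random errors that are independent of the covariates, whatever their serial and cross-sectional dependence. They may even contain pervasive factors with constant loadings.

The signal seen by a kernel is

$$\bar\Theta(k):=\frac{\sqrt{NT}}{\sigma^2}\,\frac1N\sum_{i=1}^N\iint k(z,z')D_i(z)D_i(z')^\top d\mu(z)\,d\mu(z').\tag{4.1}$$

Its upper left $r\times r$ block $\Theta(k)$ involves the maps $B_i$ only. Denote the eigenvalues of this block by $\theta_1(k)\ge\dots\ge\theta_r(k)$. Set $\theta_{r+1}(k)=0$ and $\theta_*=\max_{k\in\mathcal K}\theta_r(k)$.

**Assumption 4.** The family $\mathcal K$ has at most $N^M$ elements. Each of them satisfies $\|k\|_{\rm HS}=1$,

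$$\|k\|_{\rm op}\le N^{-\kappa}\sqrt{N/T},\qquad\sup_zk(z,z)\le N^{-\kappa}\sqrt{NT},\tag{4.2}$$

$$\|\bar\Theta(k)\|\le N^{-\kappa}T.\tag{4.3}$$

For a normalized projection on $K$ bounded orthonormal functions, (4.2) means $T/N\ll K\ll NT$, with polynomial margins. If also $K\gg N/T$, then (4.3) follows from Assumption 1. When $(r,p)=(1,0)$, we will show that (4.3) is not needed for any statement about $\lambda_1$ or $\widehat{\mathbf F}$.

Exact constants require three more conditions.

**Assumption 5.**

(i) *Weak factors:* $\bar\rho^2:=N^{-1}\sum_i\|D_i\|_\infty^2\le N^{-\kappa}$.

(ii) *White noise:* either Assumption 3(a) holds, or the covariates are independent over time.

(iii) *Balance:* $\min_tv_t/\sigma^4\to1$.

Condition (i) includes a polynomial rate, however slow, for the first stage. Condition (iii) holds whenever $\sigma_{it}$ does not depend on $t$. The last assumption is used for lower bounds only.

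**Assumption 6.** For $t\ne s$, the law of $(Z_{it},Z_{is})$ is at most $M\,\mu\otimes\mu$.

### 4.2. The phase transition

Set $\psi(\theta)=2$ for $\theta\le1$, and $\psi(\theta)=\theta+1/\theta$ for $\theta>1$.

**Theorem 1 (Kernel PCA).** *Let Assumptions 1–5 hold and fix $\delta>0$.*

*(i) Uniformly over $k\in\mathcal K$ and $j\le r+1$,*
$$\max\{\lambda_j(k)/\sigma^2,2\}=\psi(\theta_j(k))\,(1+o_P(1)).$$

*(ii) Uniformly over the kernels $k\in\mathcal K$ with $\theta_r(k)\ge1+\delta$,*
$$T^{-2}\,\mathbf F^\top\widehat{\mathbf F}(k)\widehat{\mathbf F}(k)^\top\mathbf F=I_r-\Theta(k)^{-2}+o_P(1).$$

*(iii) $R^2(\widehat{\mathbf F}(\widehat k))\ge(1-\theta_*^{-2})_+-o_P(1)$.*

### 4.3. Optimality among all estimators

In Sections 4.3–4.5, we take $r=1$ and $p=0$, and $\sigma$ is fixed. Set $m_{it}=B_i(Z_{it})F_t$. We consider two experiments. In both, the outcomes are independent given the covariates, the loadings and the factor.

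- In the *Gaussian experiment*, $X_{it}\sim\mathcal N(m_{it},\sigma^2)$.
- In the *two-point experiment*, $X_{it}\in\{-\sigma,\sigma\}$ has mean $\sigma\chi(m_{it}/\sigma)$. Here $\chi$ is a fixed smooth, compactly supported function with $|\chi|\le1/2$ and $\chi(x)=x$ on $[-1/4,1/4]$.

When $\max|m_{it}|$ is polynomially small, both are instances of (2.1) under Assumption 3(a), with $\sigma_{it}=\sigma$. In the second, the cross-sectional second moment of the outcomes carries no information about $F_t^2$.

**Theorem 2 (Bound for all estimators).** *Let the $F_t$ be i.i.d. standard Gaussian. Independently, let the $B_i$ be i.i.d. centered Gaussian processes with covariance kernel $\Gamma$, where $\sup_z\Gamma(z,z)\le N^{-\kappa}$. Let the covariates be any deterministic array, and set*
$$S_{ts}=\sigma^{-4}\sum_i\Gamma(Z_{it},Z_{is})^2.$$
*Suppose that $\max_{t\ne s}S_{ts}\to0$ and $\limsup\max_t\sum_{s\ne t}S_{ts}\le\theta^2$ for some $\theta\in(0,\infty)$. Then, in the two-point experiment,*
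$$\limsup\ \sup_{\widehat{\mathbf F}}\ \mathbb ER^2(\widehat{\mathbf F})\le(1-\theta^{-2})_+.$$
*The same holds in the Gaussian experiment if, in addition, $\max_tS_{tt}\to0$.*

**Corollary 3 (Exact limit in any dimension).** *Take the prior of Theorem 2, and independent of it, covariates that satisfy Assumptions 2 and 6. Suppose that*
$$\sup_z\Gamma(z,z)+T\|\Gamma\|_{\rm op}\le N^{-2\kappa},\qquad NT\|\Gamma\|_{\rm HS}^2/\sigma^4\to\theta^2\in(0,\infty).\tag{4.4}$$
*Then $\sup_{\widehat{\mathbf F}}\mathbb ER^2(\widehat{\mathbf F})\to(1-\theta^{-2})_+$ in the two-point experiment. This also holds in the Gaussian experiment if $N\sup_z\Gamma(z,z)^2\to0$. The limit is attained by $\widehat{\mathbf F}(\Gamma/\|\Gamma\|_{\rm HS})$.*

The condition on $T\|\Gamma\|_{\rm op}$ says that no coefficient of a loading map could be learned even if the factor were observed. The dimension of the covariates enters the limit only through $\|\Gamma\|_{\rm HS}$.

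### 4.4. Smooth loadings and bandwidth choice

Fix $q$ and $\beta,L>0$. Let $\mu$ be uniform on $[0,1]^q$, and fix a covariate process that satisfies Assumptions 2 and 6. For $j\in\mathbb Z^q$, with Euclidean norm $|j|$, set

$$\gamma_j=\frac1N\sum_i\Big|\int B_i(z)e^{-2\pi\mathrm ij^\top z}dz\Big|^2.$$

Let $\mathcal P(\rho)$ be the set of models with $\|\mathbf F\|^2=T$ and $\max_t|F_t|\le\ln N$, whose errors satisfy Assumption 3(a) with $\sigma_{it}=\sigma$, and whose loadings satisfy

$$\sum_j\gamma_j\ge\rho^2,\qquad\sum_j|j|^{2\beta}\gamma_j\le L^2,\qquad\max_i\|B_i\|_\infty\le N^{-\kappa}.\tag{4.5}$$

The minimax accuracy is $\mathcal R(\rho):=\sup_{\widehat{\mathbf F}}\inf_{\mathcal P(\rho)}\mathbb ER^2(\widehat{\mathbf F})$. With $\omega_q$ the volume of the unit ball, define $\rho_*$ by

$$\rho_*^{4+q/\beta}=\frac{\omega_q(q+4\beta)}{2(q+2\beta)}\Big(1+\frac{4\beta}q\Big)^{q/(2\beta)}\frac{\sigma^4L^{q/\beta}}{NT}.\tag{4.6}$$

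Consider the kernels

$$k_{b,J}(z,z')=\frac1{\|w\|_2}\sum_jw_j\cos\big(2\pi j^\top(z-z')\big),\qquad w_j=\big(1-|j/J|^{2b}\big)_+,$$

with $b\in\{1/N,2/N,\dots,N\}$ and $J\in\{1,\dots,NT\}$. Let $\mathcal K$ consist of those that satisfy (4.2). This family does not depend on $(\beta,L,\rho,\sigma)$.

**Theorem 4 (Exact minimax accuracy).** *Suppose that $\ln T/\ln N\to\tau\in(0,\infty)$, and set $\tau_*=1+q/(2\beta)$. Let $\kappa$ be small enough and $M$ large enough, depending on $(\tau,\beta,q,\sigma)$.*

*(i) If $\tau<\tau_*$ and $\rho/\rho_*\to x\in(0,\infty)$, then*
$$\mathcal R(\rho)\longrightarrow\big(1-x^{-4-q/\beta}\big)_+,$$
*and $\widehat{\mathbf F}(\widehat k)$ attains this limit. If also $\tau>q/(4\beta)$, the limit is unchanged when the errors are known to be i.i.d. $\mathcal N(0,\sigma^2)$.*

*(ii) In the setting of (i), consider testing "$B_i=0$ for all $i$" against $\mathcal P(\rho)$, with the same class of error laws under both hypotheses. If $x>1$ and $\delta>0$ is small enough, the test that rejects when $\lambda_1(\widehat k)>(2+\delta)\widehat\sigma^2$ has both maximal error probabilities tending to zero. If $x<1$ and the covariates are independent over time, no test has this property.*

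*(iii) If $\tau>\tau_*$ and $N\rho^2/\sigma^2\to x\in(0,\infty)$, then $\mathcal R(\rho)\to x/(1+x)$.*

The inequality $\tau<\tau_*$ holds exactly when $\rho_*$ is polynomially smaller than $T^{-\beta/(2\beta+q)}$, the usual rate for estimating one loading map. For longer panels, part (iii) gives the accuracy of the problem with known loadings. The stock panel of FT has $\ln T/\ln N\approx0.74$. For $q=\beta=2$, this lies in the range $(1/4,3/2)$ where (i) also applies to Gaussian errors.

**Remark 1.** The bandwidth is $1/J$. Choosing it to maximize the leading eigenvalue is therefore optimal, constants included. In classical signal detection, by contrast, unknown smoothness costs an iterated logarithm (Spokoiny, 1996).

### 4.5. High-dimensional covariates

One may hope to lower the threshold by imposing more structure on the maps. The next result applies to general priors. It uses the second moment method, as in Banks et al. (2018).

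**Proposition 5.** *Consider the two-point experiment with i.i.d. covariates. Let the $F_t$ be i.i.d. uniform signs, and let the $B_i$ be i.i.d. with $\|B_i\|_\infty\le\sigma/4$, all independent. Set $Q=\sigma^{-2}\int B_1B_2\,d\mu$. Suppose that, for some fixed $\vartheta\in(0,1)$,*
$$N\ln\mathbb Ee^{yQ}\le M+\frac{\vartheta y^2}{2T}\qquad\text{for all }|y|\le T.\tag{4.7}$$
*Then $\sup_{\widehat{\mathbf F}}\mathbb ER^2(\widehat{\mathbf F})=O(T^{-1/2})$. Moreover, every test of "$B_i=0$ for all $i$" whose size tends to zero has power tending to zero.*

Fermanian and Thélot (2025) reduce dimension through single-index loadings. Suppose now that each name has its own index. Let the $Z_{it}$ be i.i.d. $\mathcal N(0,I_q)$, and set

$$B_i(z)=\rho\,s_i\,\Lambda(a_i^\top z).$$

The $s_i$ are uniform signs and the $a_i$ are uniform on the unit sphere, all independent. The link $\Lambda$ is fixed and bounded. Let $c_n$ be its coefficients in the orthonormal Hermite basis, and suppose that the first nonzero one is $c_\nu$, with $\nu\ge2$.

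**Corollary 6.** *Consider these loadings in the two-point experiment, with i.i.d. uniform signs $F_t$. Suppose that $q\to\infty$, $T\le N^{1-2\kappa}$, $\rho\le N^{-\kappa}$, $T\rho^2=o(q)$ and*
$$(2\nu-1)!!\,c_\nu^4\,\frac{NT\rho^4}{\sigma^4q^\nu}\longrightarrow\theta^2\in(0,\infty).$$
*If $\theta<1$, the conclusions of Proposition 5 hold. If $\theta>1$, then $R^2(\widehat{\mathbf F}(\Gamma/\|\Gamma\|_{\rm HS}))\to1-\theta^{-2}$ in probability, where $\Gamma$ is the covariance kernel of $B_i$.*

Each map has only $q$ parameters, yet the threshold involves $q^\nu$. By Corollary 3, Gaussian loadings with the same covariance and no index structure have exactly the same threshold.

### 4.6. The number of latent factors and dependent errors

We return to general $r$ and $p$. When $r=0$, conditions on $\theta_*$ and statements about $R^2$ are void.

**Theorem 7.** *Let Assumptions 1–4 hold and fix $\delta,\eta>0$.*

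*(i) Under Assumption 5(i)–(ii), $\widehat r((2+\delta)\widehat\sigma^2)\le r$ with probability tending to one. If also Assumption 5(iii) holds and $\liminf\psi(\theta_*)>2+\delta$, equality holds with probability tending to one.*

*(ii) Without Assumption 5, $\widehat r(N^\eta)\le r$ with probability tending to one. If $\theta_*\ge N^{2\eta}$, equality holds with probability tending to one, and $R^2(\widehat{\mathbf F}(\widehat k))\to1$ in probability.*

Part (ii) allows pervasive and weak factors together. It does not need a consistent first stage.

**Remark 2.** Remove the frequency $j=0$ from the kernels of Section 4.4 and from the first sum in (4.5). The kernels are then centered, and the calculation (C.2) below is unchanged. Take $\tau<\tau_*$ and the arbitrary errors of Assumption 3(b). By Theorem 7(ii), the factor is estimated consistently as soon as $\rho\ge N^\eta\rho_*$ for some $\eta>0$. If the errors are balanced and the covariates are independent over time, Theorem 1 gives the full accuracy of Theorem 4(i). With constant loadings nothing similar is possible, because the errors could cancel the common component.

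## 5. Conclusion

We have located the point at which a latent factor with individual nonparametric loadings becomes recoverable, and we have found the best accuracy above it. For the panel shapes met in asset pricing, a kernel PCA reaches this limit without estimating any latent loading map.

Our lower bounds concern one latent factor. The exact minimax accuracy at $\tau=\tau_*$ remains open. So do the sharp constants for unbalanced errors, and for serially dependent errors combined with serially dependent covariates. We have not treated covariates that move with the factors, and we have not studied finite-sample performance.

## References

Abbe, E., Fan, J., Wang, K., 2022. An $\ell_p$ theory of PCA and spectral clustering. Annals of Statistics 50.

Baharav, T.Z., Nicol, P.B., Irizarry, R.A., Ma, R., 2025. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

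Bai, J., Ng, S., 2023. Approximate factor models with weaker loadings. Journal of Econometrics 235.

Baik, J., Ben Arous, G., Péché, S., 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Annals of Probability 33.

Bandeira, A.S., van Handel, R., 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Annals of Probability 44.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J., 2018. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Transactions on Information Theory 64.

Benaych-Georges, F., Nadakuditi, R.R., 2011. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Advances in Mathematics 227.

Berbee, H., 1979. Random Walks with Stationary Increments and Renewal Theory. Mathematisch Centrum.

Brailovskaya, T., van Handel, R., 2024. Universality and sharp matrix concentration inequalities. Geometric and Functional Analysis 34. arXiv:2201.05142.

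Choi, J., Yuan, M., 2024. High dimensional factor analysis with weak factors. arXiv:2402.05789.

Connor, G., Hagmann, M., Linton, O., 2012. Efficient semiparametric estimation of the Fama–French model and extensions. Econometrica 80.

Ermakov, M.S., 1990. Minimax detection of a signal in a Gaussian white noise. Theory of Probability and its Applications 35.

Fan, J., Liao, Y., Wang, W., 2016. Projected principal component analysis in factor models. Annals of Statistics 44.

Fan, J., Yan, Y., Zheng, Y., 2024. When can weak latent factors be statistically inferred? arXiv:2407.03616.

Fermanian, J.-D., Thélot, L., n.d. Semiparametric panel data models with observable and latent factors. Manuscript.

Fermanian, J.-D., Thélot, L., 2025. Latent factor models with functional single-index loadings. SSRN 5548704.

Hong, D., Yang, F., Fessler, J.A., Balzano, L., 2023. Optimally weighted PCA for high-dimensional heteroscedastic data. SIAM Journal on Mathematics of Data Science 5.

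Kelly, B.T., Pruitt, S., Su, Y., 2019. Characteristics are covariances: A unified model of risk and return. Journal of Financial Economics 134.

Lelarge, M., Miolane, L., 2019. Fundamental limits of symmetric low-rank matrix estimation. Probability Theory and Related Fields 173.

Montanari, A., Wu, Y., 2024. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. Annals of Statistics 52.

Oliveira, R.I., 2010. Sums of random Hermitian matrices and an inequality by Rudelson. Electronic Communications in Probability 15.

Onatski, A., 2012. Asymptotics of the principal components estimator of large factor models with weakly influential factors. Journal of Econometrics 168.

Pelger, M., Xiong, R., 2022. State-varying factor models of large dimensions. Journal of Business & Economic Statistics 40.

Sohn, Y., Wein, A.S., 2025. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

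Spokoiny, V.G., 1996. Adaptive hypothesis testing using wavelets. Annals of Statistics 24.

Stephan, L., Zhu, Y., 2024. A non-backtracking method for long matrix and tensor completion. Conference on Learning Theory.

Su, L., Wang, X., 2017. On time-varying factor models: estimation and testing. Journal of Econometrics 198.

Tropp, J.A., 2015. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8.

## Appendix A. Proofs for kernel PCA

In all proofs, we rescale so that $\sigma=1$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event is *overwhelming* if its complement has negligible probability. We write $Y\prec a$ if, for all $\eta,A>0$, the event $|Y|\le N^\eta a+N^{-A}$ is overwhelming.

All such bounds are uniform in the names, dates and kernels, so they hold simultaneously by a union bound. Every moment of the variables below is bounded by a power of $N$. Truncation on an overwhelming event therefore changes moments by negligible amounts.

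We use five known results.

**(F1)** *Coupling* (Berbee, 1979). Take $n$ observations of a process at dates more than $\ell$ apart. Their joint law is within $n$ times the lag-$\ell$ absolute regularity coefficient of the product of their marginals, in total variation. For $(Z_{it},\varepsilon_{it})_t$, this distance is negligible. Indeed, each error is a function of $Z_{it}$ and of an independent uniform variable.

**(F2)** *Matrix Bernstein inequality* (Tropp, 2015, Theorem 6.1.1), after truncation. Let $A_i$ be polynomially many independent centered matrices of polynomial size, with $\|A_i\|\prec R$. Then
$$\Big\|\sum_iA_i\Big\|\prec R+\Big\|\sum_i\mathbb EA_iA_i^\top\Big\|^{1/2}+\Big\|\sum_i\mathbb EA_i^\top A_i\Big\|^{1/2}.$$

**(F3)** (Oliveira, 2010, Lemma 1.) Let $Y_1,\dots,Y_n$ be i.i.d. vectors with $\|Y_1\|^2\le a$ and $\|\mathbb EY_1\otimes Y_1\|\le b$. Then
$$\mathbb P\Big(\Big\|\sum_lY_l\otimes Y_l\Big\|>2nb\Big)\le4n^2e^{-nb/(24a)}.$$
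The bound is dimension-free, so it holds in separable Hilbert spaces.

**(F4)** (Bandeira and van Handel, 2016, Theorem 1.1.) Let $Y$ be a symmetric $T\times T$ matrix with independent entries $\mathcal N(0,\varsigma_{ts})$, $t\le s$. For $0<\eta\le1/2$,
$$\mathbb E\|Y\|\le2(1+\eta)\max_t\Big(\sum_s\varsigma_{ts}\Big)^{1/2}+C_\eta\big(\max_{t,s}\varsigma_{ts}\ln T\big)^{1/2}.$$

**(F5)** (Brailovskaya and van Handel, 2024, Section 2.2.1, unbounded case.) Let $Y=A_0+\sum_iA_i$ be a sum of symmetric $T\times T$ matrices, with $A_0$ deterministic and the $A_i$ independent and centered. Let $Y'$ be Gaussian with the same mean and covariance. Set
$$s^2=\|\mathbb E(Y-A_0)^2\|,\qquad s_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E(x^\top(Y-A_0)y)^2,\qquad\bar R^2=\mathbb E\max_i\|A_i\|^2.$$
Let $R\ge\sqrt{\bar Rs}+\sqrt2\bar R$ and $u\ge0$. Outside an event of probability $Te^{-u}$, either $\max_i\|A_i\|>R$, or the Hausdorff distance between the spectra of $Y$ and $Y'$ is at most $C(s_*u^{1/2}+R^{1/3}s^{2/3}u^{2/3}+Ru)$, with $C$ universal.

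**Lemma 1.** *Under Assumption 2, the Gram matrix $(k(Z_{it},Z_{is}))_{t,s}$ has norm $\prec T\|k\|_{\rm op}+\sup_zk(z,z)$.*

*Proof.* The norm equals $\|\sum_t\Phi(Z_{it})\otimes\Phi(Z_{it})\|$. Split the dates into residue classes modulo $\ell+1$. On a class of size $n$, apply (F1), then (F3) with $a=\sup_zk(z,z)$ and $b=\|k\|_{\rm op}+a\ln^2N/n$. Sum over the classes. ∎

Let $W$ be the matrix (3.1) with $\varepsilon$ in place of $\widehat u$. Write $W=\sum_iW_i$, where $W_i$ is the contribution of name $i$. Set $f=\mathbf F/\sqrt T$ and $h=\mathbf H/\sqrt T$.

**Lemma 2.** *Under Assumptions 1–4, with (4.3) omitted,*
$$P\Sigma P=PWP+\tilde f\,\Theta\tilde f^\top+\Delta,$$
*where*
$$\|\tilde f-f\|\prec N^{-\kappa/2},\qquad\|\Delta\|\prec\bar\rho+N^{-\kappa/2}+\|\bar\Theta\|/T,\qquad\|W_i\|\prec N^{-\kappa},\qquad\|W\|\prec1.$$
*Under Assumption 5(i), we also have $\widehat\sigma\to1$ in probability.*

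*Proof.* Define the operator $\mathsf D_i=\int\Phi D_i^\top d\mu$ on $\mathbb R^{r+p}$, so that $\bar\Theta=\sqrt{T/N}\sum_i\mathsf D_i^*\mathsf D_i$. Decompose $\Phi(Z_{it})\widehat u_{it}=a_{it}+b_{it}+e_{it}$, where

$$a_{it}=\mathsf D_iH_t,\qquad b_{it}=\Phi(Z_{it})D_i(Z_{it})^\top H_t-a_{it},\qquad e_{it}=\Phi(Z_{it})\varepsilon_{it}.$$

Both $b_{it}$ and $e_{it}$ are centered, under either case of Assumption 3. Let $a_i,b_i,e_i$ be the operators on $\mathbb R^T$ with these columns. We have $\|a_i\|^2\le M^2T\|k\|_{\rm op}$. By Lemma 1 and (4.2),

$$\|a_i\|^2+\|b_i\|^2+\|e_i\|^2\prec N^{-\kappa}\sqrt{NT}.\tag{A.1}$$

Let $\mathcal O(A)$ be the matrix $A$ with its entries $|t-s|\le\ell$ set to zero. Then

$$\|A-\mathcal O(A)\|\le(2\ell+1)\max_{t,s}|A_{ts}|\le(2\ell+1)\|A\|,\tag{A.2}$$

and $\Sigma=(NT)^{-1/2}\sum_i\mathcal O\big((a_i+b_i+e_i)^*(a_i+b_i+e_i)\big)$.

*Study of the terms without $a$.* For $x,y\in\{b,e\}$, set $A_i=(NT)^{-1/2}\mathcal O(x_i^*y_i)$. By (A.1) and (A.2), $\|A_i\|\prec N^{-\kappa}$. By (F1), $\mathbb EA_i$ is negligible.

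Let $\mathsf K=\int\Phi\otimes\Phi\,d\mu$, so that $\operatorname{tr}\mathsf K^2=1$. We have

$$\operatorname{Cov}(b_{it})\preceq\|D_i\|_\infty^2\|H_t\|^2\mathsf K,\qquad\operatorname{Cov}(e_{it})\preceq N^{o(1)}\mathsf K.$$

For $|t-s|>\ell$, (F1) gives $\mathbb E(A_i)_{ts}^2=(NT)^{-1}\operatorname{tr}\big(\operatorname{Cov}(x_{it})\operatorname{Cov}(y_{is})\big)$, up to a negligible term. This is $\prec\|D_i\|_\infty^2/(NT)$ if $x$ or $y$ is $b$, and $\prec1/(NT)$ otherwise.

Now consider $\mathbb E(A_iA_i^\top)_{tt'}=\sum_s\mathbb E(A_i)_{ts}(A_i)_{t's}$. If $|t-t'|>\ell$, each nonzero term involves three dates that are more than $\ell$ apart. It is then negligible by (F1). For the other $2\ell+1$ entries of a row, use the Cauchy–Schwarz inequality. Thus $\|\sum_i\mathbb EA_iA_i^\top\|\prec\bar\rho^2$ if $x$ or $y$ is $b$, and $\prec1$ otherwise. The same holds for $A_i^\top A_i$.

By (F2), the three sums that involve $b$ have norm $\prec\bar\rho+N^{-\kappa}$. The fourth sum is $W$, and $\|W\|\prec1$.

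*Study of the terms with $a$.* Their total is $\mathcal O(h\bar\Theta h^\top+hV^\top+Vh^\top)$, where $V=N^{-1/2}\sum_i(b_i+e_i)^*\mathsf D_i$. For a deterministic vector $x$ with $\|x\|\le1$, (A.1) and (F2) give

$$\|Vx\|^2\prec N^{-1}\sum_iN^{-\kappa}\sqrt{NT}\,\|\mathsf D_ix\|^2=N^{-\kappa}x^\top\bar\Theta x.\tag{A.3}$$

The rows of $h$ have norm $\prec T^{-1/2}$. Hence the entries of $h\bar\Theta h^\top+hV^\top+Vh^\top$ are $\prec\|\bar\Theta\|/T+N^{-\kappa}$. By (A.2), we may drop $\mathcal O$ at this cost.

Let $U$ consist of the first $r$ columns of $PV$. Since $Ph=(f,0)$, multiplying by $P$ on both sides leaves $f\Theta f^\top+fU^\top+Uf^\top$. By (A.3), $\|U(I+\Theta)^{-1/2}\|\prec N^{-\kappa/2}$. Set $E=U(I+\Theta)^{-1}$ and $\tilde f=f+E$. Since $E\Theta=U-E$,

$$\tilde f\Theta\tilde f^\top=f\Theta f^\top+fU^\top+Uf^\top-fE^\top-Ef^\top+E\Theta E^\top.$$

The last three terms are $\prec N^{-\kappa/2}$. This proves the decomposition.

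*Study of $\widehat\sigma$.* We have $|\widehat u_{it}^2\widehat u_{is}^2-\varepsilon_{it}^2\varepsilon_{is}^2|\prec\|D_i\|_\infty$. Replacing $\widehat u$ by $\varepsilon$ thus changes $\widehat\sigma^4$ by $\prec\bar\rho$. This settles case (b). In case (a), $(NT)^{-1}\sum_{i,s}\varepsilon_{it}^2\varepsilon_{is}^2$ has mean $v_t+o(1)$. By (F2), it deviates from its mean by $\prec N^{-1/2}$. ∎

Let $g(\zeta)=(\zeta-\sqrt{\zeta^2-4})/2$ be the integral of $(\zeta-\cdot)^{-1}$ against the semicircle law on $[-2,2]$. It satisfies $\zeta=g+1/g$.

**Lemma 3.** *Under the assumptions of Lemma 2 and Assumption 5(ii), the event $\|W\|\le2+\eta$ is overwhelming for each $\eta>0$. If Assumption 5(iii) also holds, so is the event*
$$|x^\top(\zeta-W)^{-1}y-g(\zeta)x^\top y|\le\eta,$$
*for each fixed $\zeta>2$ and all deterministic unit vectors $x,y$.*

*Proof.* The entries of $W$ above the diagonal are centered and uncorrelated. Indeed, in a product of two different entries of $W_i$, some date appears only once. In case (a), integrate out its error. In case (b), integrate out its covariate.

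By (F1), the variances are $\varsigma_{ts}=(NT)^{-1}\sum_i\sigma_{it}^2\sigma_{is}^2+o(1/T)$ for $|t-s|>\ell$. Thus $\max\varsigma_{ts}\prec1/T$, and $\sum_s\varsigma_{ts}=v_t+o(1)$ uniformly in $t$.

The Gaussian matrix $W'$ with the same covariance has independent entries. Apply (F5) with $s\le1+o(1)$, $s_*^2\le2\max\varsigma_{ts}$, $R=N^{-\kappa/3}$ and $u=\ln^2N$. For every deterministic symmetric $A_0$, the spectra of $A_0+W$ and $A_0+W'$ are within $o(1)$ of each other on an overwhelming event. The first claim follows from (F4) and Gaussian concentration.

Now assume balance, and fix an integer $n$. The law of $W'$ is invariant under conjugation by diagonal sign matrices, so $\mathbb E(W')^n$ is diagonal. Expand its entry $(t,t)$ over closed walks from $t$. Only walks that use each edge an even number of times contribute. Group them by shape.

A tree shape with each edge used twice contributes $1+o(1)$. To see this, sum over the leaves in turn, using $\sum_s\varsigma_{ts}=1+o(1)$. Any other shape has the weight of a spanning tree times at least one more factor $\varsigma_{ts}$, so it contributes $o(1)$. The tree shapes are counted by the Catalan numbers. Hence the mean spectral measure of $W'$ in the direction $x$ tends to the semicircle law.

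For a bounded Lipschitz function $\varphi$, the map $W'\mapsto x^\top\varphi(W')x$ is Lipschitz in the Frobenius norm. By Gaussian concentration, its fluctuations are $\prec T^{-1/2}$. Take $\varphi=(\zeta-\cdot)^{-1}$ near $[-2,2]$. This proves the second claim for $W'$ and $y=x$.

To transfer it to $W$, note that, for a symmetric $Y$, $\zeta>\|Y\|$ and $\vartheta>0$,

$$\lambda_{\max}(Y+\vartheta xx^\top)>\zeta\iff\vartheta\,x^\top(\zeta-Y)^{-1}x>1.$$

Choose positive $\vartheta_\pm$ with $\vartheta_-g(\zeta)<1<\vartheta_+g(\zeta)$. Apply the result for $W'$ at two points close to $\zeta$. For some $\eta'>0$, on an overwhelming event,

$$\lambda_{\max}(W'+\vartheta_-xx^\top)\le\zeta-\eta',\qquad\lambda_{\max}(W'+\vartheta_+xx^\top)>\zeta+\eta'.$$

By the comparison of spectra, the same holds for $W$ with $\eta'/2$. Therefore $1/\vartheta_+<x^\top(\zeta-W)^{-1}x\le1/\vartheta_-$. Let $\vartheta_\pm$ approach $1/g(\zeta)$, and conclude by polarization. ∎

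**Proof of Theorem 1.** By a diagonal argument, there are events of probability tending to one on which the conclusions of Lemmas 2 and 3 hold with vanishing errors. They hold uniformly in $k$, for the columns of $h$ and for each rational $\zeta>2$.

It is enough to argue along an arbitrary sequence of outcomes in these events and of kernels in $\mathcal K$. After a rotation, $\Theta$ is diagonal. After passing to a subsequence, each $\theta_j$ converges in $[0,\infty]$. By (4.3) and Assumption 5(i), $\|\Delta\|\to0$.

Set $Y=PWP$, $\mathsf R=(\zeta-W)^{-1}$ and $h_G=\mathbf G/\sqrt T$. Block inversion gives

$$f^\top(\zeta-Y)^{-1}f=f^\top\mathsf Rf-f^\top\mathsf Rh_G\,(h_G^\top\mathsf Rh_G)^{-1}h_G^\top\mathsf Rf\longrightarrow g(\zeta)I_r.$$

Since $\|Y\|\le2+o(1)$, Vitali's theorem extends this to all complex $\zeta\notin[-2,2]$. Since $\|\tilde f-f\|\to0$,

$$\Omega(\zeta):=\tilde f^\top(\zeta-Y)^{-1}\tilde f\longrightarrow g(\zeta)I_r.$$

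(i) Let $Y_1=Y+\tilde f\Theta\tilde f^\top$ and fix a real $\zeta>2$. The number of eigenvalues of $Y_1$ above $\zeta$ equals the number of eigenvalues of $\Theta^{1/2}\Omega(\zeta)\Theta^{1/2}$ above one. The eigenvalues of the latter matrix are $g(\zeta)\theta_j(1+o(1))$. Moreover, $g(\zeta)\theta>1$ if and only if $\zeta<\psi(\theta)$. This proves (i) when $\theta_j$ has a finite limit. When $\theta_j\to\infty$, Weyl's inequality gives $\lambda_j=\theta_j(1+o(1))$.

(ii) For $\operatorname{Im}\zeta>0$, the Woodbury identity gives

$$\tilde f^\top(\zeta-Y_1)^{-1}\tilde f=\big(\Omega(\zeta)^{-1}-\Theta\big)^{-1}=\big(g(\zeta)^{-1}I_r-\Theta\big)^{-1}+o(1).$$

The last step is uniform in $\Theta$ because $\operatorname{Im}(1/g(\zeta))>0$. Replacing $(\tilde f,Y_1)$ by $(f,P\Sigma P)$ changes the left side by $o(1)$.

For finite $\theta>1$, the function $(1/g-\theta)^{-1}$ is the transform of a probability measure. Outside $[-2,2]$, its only singularity is a pole at $\psi(\theta)$. The residue is $1-\theta^{-2}$, because $\zeta=g+1/g$. The measure therefore has mass $\theta^{-2}$ on $[-2,2]$. For $\theta=\infty$, the limiting transform is zero.

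Fix $c\in(2,\psi(1+\delta))$, and let $\Pi$ be the spectral projector of $P\Sigma P$ on $[-3,c]$. Convergence of transforms implies vague convergence of measures, so $f^\top\Pi f=\Theta^{-2}+o(1)$. By (i), exactly $r$ eigenvalues exceed $c$. None lies below $-3$, because $\Theta\succeq0$. Hence $I-\Pi=\widehat{\mathbf F}\widehat{\mathbf F}^\top/T$, which proves (ii).

(iii) By (i), $\psi(\theta_r(\widehat k))\ge\psi(\theta_*)(1-o_P(1))$. Along subsequences where $\theta_*$ has a limit in $(1,\infty]$, apply (ii). Along those where its limit is at most one, the claim is trivial.

Finally, let $(r,p)=(1,0)$ and drop (4.3). If $\theta_1$ stays bounded, we still have $\|\Delta\|\to0$. If $\theta_1\to\infty$, Lemmas 2 and 3 give $\|\Sigma/\theta_1-ff^\top\|\to0$. Then $\lambda_1/\theta_1\to1$ and $R^2\to1$, as claimed. ∎

**Proof of Theorem 7.** (i) By Lemmas 2 and 3 and Weyl's inequality, $\max_k\lambda_{r+1}(k)\le2+o_P(1)$. Since $\widehat\sigma\to1$, the first claim follows. The second follows from Theorem 1(i).

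(ii) Since $\bar\rho\le M$, Lemma 2 gives $\|P\Sigma P-\tilde f\Theta\tilde f^\top\|\prec1$. Hence, uniformly in $k$, $\lambda_{r+1}\le N^{\eta/2}$ and $\lambda_r=\theta_r(1+o(1))+O(N^{\eta/2})$ on an overwhelming event. This proves the claims on $\widehat r$. If $\theta_*\ge N^{2\eta}$, it also gives $\theta_r(\widehat k)\ge N^{2\eta}/2$. The Davis–Kahan theorem and $\|\tilde f-f\|\to0$ then yield $R^2\to1$.

When $(r,p)=(1,0)$ and (4.3) is dropped, the additional error is $\prec\theta_1/T$. It is $o(\theta_1)$, so the conclusions on $\lambda_1$ and $R^2$ are unchanged. ∎

## Appendix B. Proofs of the optimality results

**Proof of Theorem 2.** The idea is to build many orthogonal random variables that all have nearly the same conditional expectation as $F_tF_{t'}$, given the data. A weighted average of them then has small variance.

Write $B_{it}=B_i(Z_{it})$ and $\Gamma_{i,ts}=\Gamma(Z_{it},Z_{is})$. View each pair $e=(i,t)$ as an edge of the complete bipartite graph between names and dates.

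*Step 1: scores.* Let $\mathsf p(x|m)$ be the density of one outcome. For $n=1,2$, let $\xi_e^{(n)}$ be $\partial_m^n\mathsf p/\mathsf p$ evaluated at $(X_e,m_e)$. Given $(F,B)$, these variables are centered and independent across edges, with uniformly bounded second moments.

In the Gaussian experiment, $\xi_e^{(1)}$ has variance one. In the two-point experiment, consider the overwhelming event $\max_e|m_e|\le N^{-\kappa/4}$. On it, $\xi_e^{(1)}$ has conditional variance $1+o(1)$, and $\xi_e^{(2)}=0$.

For a multiset $\pi$ of edges with multiplicities $n_e\le2$, set $\xi_\pi=\prod_{e\in\pi}\xi_e^{(n_e)}$. Two such products with different underlying edge sets are orthogonal given $(F,B)$. Let $\varphi$ be a bounded function of the data, and set $\mathcal G(m)=\mathbb E[\varphi|m]$. This function is smooth with bounded derivatives, and

$$\mathbb E[\varphi\,\xi_\pi|F,B]=\partial_\pi\mathcal G(m).\tag{B.1}$$

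*Step 2: paths.* Fix two dates $t\ne t'$. A *configuration of type $(j,l)$* is a pair $\pi$ of vertex-disjoint self-avoiding paths. The first starts at $t$ and has $2j$ edges. The second starts at $t'$ and has $2l$ edges. They end at two distinct dates $a=a(\pi)$ and $b=b(\pi)$.

Let $w_\pi$ be the product of $\Gamma_{i,ss'}$ over all steps $s\to i\to s'$ of the two paths. Summing one step at a time gives

$$\sum_{\pi\text{ of type }(j,l)}w_\pi^2\le\theta^{2(j+l)}+o(1).\tag{B.2}$$

Define

$$U_{jl}=\sum_{\pi\text{ of type }(j,l)}w_\pi\,\xi_\pi F_aF_b.$$

In particular, $U_{00}=F_tF_{t'}$. A configuration is determined by its edge set. Hence the $U_{jl}$ are mutually orthogonal, and $\mathbb EU_{jl}^2\le\theta^{2(j+l)}+o(1)$.

*Step 3: extending a path.* We claim that, for fixed $(j,l)$ and uniformly in $(t,t',\varphi)$,

$$\mathbb E[\varphi U_{jl}]=\mathbb E[\varphi U_{j+1,l}]+o(1)\|\varphi\|_2.\tag{B.3}$$

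Gaussian integration by parts in $F_a$ gives

$$\mathbb E[F_aF_b\,\partial_\pi\mathcal G]=\sum_i\mathbb E[B_{ia}F_b\,\partial_{\pi+ia}\mathcal G].$$

For each name $i$ that is not on $\pi$, integrate by parts again, in the Gaussian vector $(B_{is})_s$:

$$\mathbb E[B_{ia}F_b\,\partial_{\pi+ia}\mathcal G]=\sum_s\Gamma_{i,as}\,\mathbb E[F_sF_b\,\partial_{\pi+ia+is}\mathcal G].$$

Multiply by $w_\pi$, sum over $\pi$, and use (B.1). The terms with $i\notin\pi$ and $s\notin\pi$ give exactly $\mathbb E[\varphi U_{j+1,l}]$. The others give $\mathbb E[\varphi(E_1+E_2+E_3)]$, where

$$E_1=\sum_\pi\sum_{i\in\pi}w_\pi B_{ia}F_b\,\xi_{\pi+ia},$$

$$E_2=\sum_\pi\sum_{i\notin\pi}\ \sum_{s\in\pi,\,s\ne a}w_\pi\Gamma_{i,as}F_sF_b\,\xi_{\pi+ia+is},$$

$$E_3=\sum_\pi\sum_{i\notin\pi}w_\pi\Gamma_{i,aa}F_aF_b\,\xi_\pi\xi_{ia}^{(2)}.$$

Each edge set here has at most $2(j+l+1)$ elements. The number of terms that share it is thus bounded by a constant depending only on $(j,l)$. Orthogonality and (B.2) yield

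$$\mathbb EE_1^2\le CN^{-\kappa},\qquad\mathbb EE_2^2\le C\max_{s\ne s'}S_{ss'},\qquad\mathbb EE_3^2\le C\max_sS_{ss}.$$

In the two-point experiment, $E_3$ vanishes on an overwhelming event, so $\mathbb EE_3^2$ is negligible. This proves (B.3) in both experiments. The same argument extends the second path.

*Step 4: averaging.* Fix $n$, and set $\alpha_n=(\sum_{j=0}^n\theta^{-2j})^{-1}$ and $p_j=\alpha_n\theta^{-2j}$. Then $\sum_jp_j=1$ and $\sum_jp_j^2\theta^{2j}=\alpha_n$. The variable $U=\sum_{j,l\le n}p_jp_lU_{jl}$ therefore satisfies $\|U\|_2\le\alpha_n+o(1)$. By (B.3),

$$\mathbb E[\varphi F_tF_{t'}]=\mathbb E[\varphi U]+o(1)\|\varphi\|_2\le(\alpha_n+o(1))\|\varphi\|_2.$$

Let $\widehat f$ be any estimator of unit norm, and take $\varphi=\widehat f_t\widehat f_{t'}$. The Cauchy–Schwarz inequality gives $\sum_{t,t'}\|\widehat f_t\widehat f_{t'}\|_2\le T$. Hence

$$T^{-1}\mathbb E(\widehat f^\top\mathbf F)^2\le\alpha_n+o(1)+T^{-1}\mathbb E\max_tF_t^2=\alpha_n+o(1).$$

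The left side differs from $\mathbb ER^2$ by at most $\mathbb E|1-\|\mathbf F\|^2/T|=o(1)$. Finally, $\alpha_n\to(1-\theta^{-2})_+$ as $n\to\infty$. ∎

**Proof of Corollary 3.** The variables $\sum_{s\ne t}\Gamma(Z_{it},Z_{is})^2$ are independent across $i$. Each is at most the squared norm of a Gram matrix, so it is $\prec N^{-4\kappa}$ by Lemma 1. By (F1) and Assumption 6, their means add up to $N(T+O(\ell))\|\Gamma\|_{\rm HS}^2+o(1)\to\theta^2$. By (F2), $\max_t\sum_{s\ne t}S_{ts}\to\theta^2$ in probability.

Similarly, for $t\ne s$, $S_{ts}$ has mean $O(1/T)$ and summands at most $N^{-4\kappa}$. Thus $\max_{t\ne s}S_{ts}\to0$ in probability. Also, $S_{tt}\le N\sup_z\Gamma(z,z)^2$. Theorem 2, applied given the covariates, bounds the accuracy of every estimator.

For attainment, note that $k=\Gamma/\|\Gamma\|_{\rm HS}$ satisfies (4.2), by (4.4). Clip each $B_i$ at $\pm N^{-\kappa}\ln N$. This leaves the data unchanged on an overwhelming event, and it changes $B_i$ negligibly in mean square. Rescale $\mathbf F$ to norm $\sqrt T$, and rescale the loadings inversely. The scale factor tends to one. With probability tending to one over the prior, the assumptions of Theorem 1 for $(r,p)=(1,0)$ then hold.

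The quadratic forms $\langle B_i,\Gamma B_i\rangle_{L^2(\mu)}$ of the unclipped maps are i.i.d., with mean $\|\Gamma\|_{\rm HS}^2$ and variance at most $2\|\Gamma\|_{\rm HS}^4$. Hence $\theta_1(k)\to\theta$ in probability, and Theorem 1(iii) concludes. ∎

**Proof of Proposition 5.** Let $\mathbb E_0$ denote expectation when the outcomes are uniform signs, independent of each other and of the covariates. Given $\mathbf F$, the likelihood ratio is

$$\mathcal L_{\mathbf F}=\prod_i\mathbb E_B\prod_t\big(1+X_{it}B(Z_{it})F_t\big).$$

Let $\mathbf F'$ be an independent copy of $\mathbf F$, and set $y=\mathbf F^\top\mathbf F'$. Since $|Q|<1$, (4.7) gives

$$\mathbb E_0\mathcal L_{\mathbf F}\mathcal L_{\mathbf F'}=\Big(\mathbb E_Q\prod_t(1+F_tF_t'Q)\Big)^N\le(\mathbb E_Qe^{yQ})^N\le e^{M+\vartheta y^2/(2T)}.$$

The variable $y$ is a sum of $T$ independent signs. Hence $\mathbb Ee^{\vartheta'y^2/(2T)}\le(1-\vartheta')^{-1/2}$ for every $\vartheta'\in(0,1)$. The mixture likelihood ratio therefore has a bounded second moment. The claim on tests follows from the Cauchy–Schwarz inequality.

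For an estimator $\widehat f$ of unit norm, the matrix $\widehat f\widehat f^\top$ has unit Frobenius norm. Thus

$$(\mathbb ER^2)^2\le\mathbb E_0\big\|\mathbb E_{\mathbf F}[\mathcal L_{\mathbf F}\mathbf F\mathbf F^\top/T]\big\|_{\rm Frob}^2\le\mathbb E\big[(y/T)^2e^{M+\vartheta y^2/(2T)}\big]=O(1/T).\qquad∎$$

**Proof of Corollary 6.** Set $x=a_1^\top a_2$. The Hermite expansion gives

$$Q=s_1s_2\,\rho^2\sum_{n\ge\nu}c_n^2x^n=s_1s_2\,\rho^2\big(c_\nu^2x^\nu+O(|x|^{\nu+1})\big).$$

The variable $\sqrt q\,x$ is uniformly sub-Gaussian and tends in law to $\mathcal N(0,1)$. Therefore $NT\|\Gamma\|_{\rm HS}^2=NT\,\mathbb EQ^2\to\theta^2$.

Since $\nu\ge2$, we have $T|Q|\le CT\rho^2x^2=o(1)\,qx^2$. By uniform integrability, $\mathbb E[Q^2e^{T|Q|}]\sim\mathbb EQ^2$. For $|y|\le T$, symmetry gives

$$\mathbb Ee^{yQ}=\mathbb E\cosh(yQ)\le1+\tfrac12y^2\,\mathbb E[Q^2e^{T|Q|}].$$

So (4.7) holds when $\theta<1$.

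Now let $k=\Gamma/\|\Gamma\|_{\rm HS}$. Then $\|k\|_{\rm op}\le1\le N^{-\kappa}\sqrt{N/T}$ and $k(z,z)\le C\rho^2\sqrt{NT}$, so (4.2) holds. By rotation invariance, $\langle B_i,\Gamma B_i\rangle=\|\Gamma\|_{\rm HS}^2$ for every $i$. Hence $\theta_1(k)\to\theta$, and Theorem 1(ii) applies when $\theta>1$. ∎

## Appendix C. Proof of Theorem 4

*Preliminary calculation.* Let $w_j=(1-|j/J|^{2\beta})_+$. As $J\to\infty$, Riemann sums give

$$\sum_jw_j\sim I_1J^q,\qquad\sum_j|j/J|^{2\beta}w_j\sim I_2J^q,\qquad\sum_jw_j^2\sim I_3J^q,$$

where

$$I_1=\frac{2\beta\omega_q}{q+2\beta},\qquad I_2=\frac{q\,I_1}{q+4\beta},\qquad I_3=I_1-I_2.$$

In the setting of (i), let $J$ be the integer part of $\{(1+4\beta/q)L^2/\rho^2\}^{1/(2\beta)}$. By (4.6),

$$L^2J^{-2\beta}\sim\rho^2\frac{I_2}{I_1},\qquad NT\rho^4\frac{I_3}{I_1^2J^q}\longrightarrow x^{4+q/\beta}.\tag{C.1}$$

Moreover, $J^q\asymp(NT)^{q/(4\beta+q)}$. The ratio $J^q/(NT)$ is polynomially small. So is $T/(NJ^q)$, because $\tau<\tau_*$.

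*Attainment in (i).* Let $b$ be the smallest grid value with $b\ge\beta$. The kernel $k_{b,J}$ has operator norm of order $J^{-q/2}$ and diagonal of order $J^{q/2}$. It therefore belongs to $\mathcal K$ when $\kappa$ is small. Its weights are at least $1-|j/J|^{2\beta}$, and their squares add up to $(1+o(1))I_3J^q$. By (4.5) and (C.1), uniformly over $\mathcal P(\rho)$,

$$\theta_1(k_{b,J})\ge(1+o(1))\sqrt{NT}\ \frac{\rho^2-L^2J^{-2\beta}}{\sqrt{I_3J^q}}\longrightarrow x^{2+q/(2\beta)}.\tag{C.2}$$

Theorem 1(iii) holds along every sequence of models in $\mathcal P(\rho)$. Hence $\widehat{\mathbf F}(\widehat k)$ attains at least the announced limit.

*Optimality in (i).* Fix a small $\eta>0$. Define $J$ and $w$ as above, with $(\rho,L)$ replaced by $(\rho',L')=((1+\eta)\rho,(1-\eta)L)$. Take the prior of Theorem 2 with

$$\Gamma(z,z')=\sum_j\bar\gamma_j\cos\big(2\pi j^\top(z-z')\big),\qquad\bar\gamma_j=\rho'^2\,w_j\Big/\sum_lw_l.$$

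Then $\sum_j\bar\gamma_j=\rho'^2$ and $\sum_j|j|^{2\beta}\bar\gamma_j\to L'^2$. Moreover,

$$NT\sum_j\bar\gamma_j^2\longrightarrow\theta_\eta^2:=\{(1+\eta)x\}^{4+q/\beta}(1-\eta)^{-q/\beta}.$$

Both $\Gamma(z,z)=\rho'^2$ and $T\max_j\bar\gamma_j\asymp\sqrt{T/(NJ^q)}$ are polynomially small. So (4.4) holds when $\kappa$ is small.

We check that the prior concentrates on $\mathcal P(\rho)$. Each of the two sums in (4.5) is an average of $N$ i.i.d. nonnegative Gaussian quadratic forms. Its ratio to its mean therefore tends to one in probability. By Bernstein's inequality for trigonometric polynomials, $\|B_i\|_\infty$ is at most twice the maximum of $|B_i|$ on a grid of $O(J^q)$ points. Hence $\|B_i\|_\infty\prec\rho$.

After rescaling $\mathbf F$ to norm $\sqrt T$, the model thus belongs to $\mathcal P(\rho)$ with probability tending to one. Corollary 3 gives $\limsup\mathcal R(\rho)\le(1-\theta_\eta^{-2})_+$. Let $\eta\to0$.

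If $\tau>q/(4\beta)$, then $N\rho^4\asymp J^q/T\to0$, and the same argument applies in the Gaussian experiment.

*Proof of (ii).* Under the null, the rejection probability tends to zero by Theorem 7(i) with $r=0$. For $x>1$, the power tends to one by (C.2), Theorem 1(i) and the consistency of $\widehat\sigma$.

For $x<1$, choose $\eta$ with $\theta_\eta<1$. Let the $F_t$ be uniform signs. Draw the loadings from the preceding prior, conditioned on the overwhelming event $\|B_i\|_\infty\le N^{-\kappa}$. Before conditioning, $\mathbb Ee^{yQ}=\prod_j(1-y^2\bar\gamma_j^2)^{-1/2}$. Conditioning raises the logarithm of this quantity by at most a negligible amount. Since $T\max_j\bar\gamma_j\to0$, condition (4.7) holds for any $\vartheta\in(\theta_\eta^2,1)$. The prior concentrates on $\mathcal P(\rho)$, so Proposition 5 concludes.

*Attainment in (iii).* Let $J=N^{1/(2\beta)}\ln N$. Let $\phi(z)\in\mathbb R^K$ list the real orthonormal trigonometric functions with frequencies $|j|\le J$. Since $\tau>\tau_*$, the ratio $NK/T$ is polynomially small. Define two vectors of $\mathbb R^{NK}$:

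$$Y_t=\big(\phi(Z_{it})X_{it}\big)_{i\le N},\qquad\mathbf b=\Big(\int\phi B_i\,d\mu\Big)_{i\le N}.$$

By (4.5), $\|\mathbf b\|^2\ge N\rho^2-NL^2J^{-2\beta}\to x$. We have $\mathbb EY_t=F_t\mathbf b$ and $\|Y_t\|^2\prec NK$. The names are independent, and $|B_iF_t|\le N^{-\kappa}\ln N$. Hence $\mathbb EY_tY_t^\top=F_t^2\,\mathbf b\mathbf b^\top+I+o(1)$ in operator norm, uniformly in $t$.

Apply (F1) to every name and (F2) to each residue class of dates modulo $\ell+1$. This gives

$$\frac1T\sum_tY_tY_t^\top=\mathbf b\mathbf b^\top+I+o_P(1+\|\mathbf b\|^2),\qquad\frac1T\sum_tF_tY_t=\mathbf b+o_P(1).$$

The leading unit eigenvector $v$ of the first matrix is therefore $\pm\mathbf b/\|\mathbf b\|+o_P(1)$. For $\widehat F_t=v^\top Y_t$, we obtain

$$R^2=\frac{\|\mathbf b\|^2}{1+\|\mathbf b\|^2}+o_P(1)\ge\frac x{1+x}-o_P(1).$$

*Optimality in (iii).* Take known constant loadings $B_i=(1+\eta)\rho$, Gaussian errors and i.i.d. standard Gaussian $F_t$. After rescaling, this model belongs to $\mathcal P(\rho)$ with probability tending to one.

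Set $x'=N(1+\eta)^2\rho^2$. The posterior mean $\bar{\mathbf F}$ satisfies $\mathbb E\|\bar{\mathbf F}\|^2=Tx'/(1+x')$, and the posterior covariance is at most $I_T$. For every estimator $\widehat f$ of unit norm, it follows that

$$\mathbb E(\widehat f^\top\mathbf F)^2\le\frac{Tx'}{1+x'}+1.$$

Divide by $T$, let $N\to\infty$, and then let $\eta\to0$. ∎
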